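# Crossing quotes: what bid and ask prices reveal only together

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the boundary model for limit order prices, ask quotes lie above and bid quotes below a latent semimartingale. The two sides are usually analysed one at a time. We show that this loses a power of the sample size $n$ when the price has many small jumps. For jump activity $r$, the minimax rate for integrated volatility from both sides is $n^{-1/3}\vee(\log n/n)^{(4-2r)/(6-r)}$. The jump-free rate thus persists for $r<6/5$, whereas asks alone, bids alone and mid quotes are polynomially worse for every $r\in(1,2)$. We also find the detection boundary for many small jumps, with its exact constant for two sides and its exponent for one. The optimal two-sided methods use bids that exceed a nearby ask. The lower bounds rest on the memorylessness of the exponential distribution and an adaptive exploration of the price path.

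## 1 Introduction

A limit order book shows two prices at each time, and the efficient price is thought to lie between them. Bibinger, Jirak and Reiß (2016) modelled ask quotes as a semimartingale plus non-negative noise. Using local minima, they estimated integrated volatility at the optimal rate $n^{-1/3}$, allowing finitely many jumps. Bibinger (2024a) treats spot volatility with truncation of jumps. The test of Bibinger, Hautsch and Ristig (2026) detects jumps of size $n^{-b}$ for any $b<1/3$.

In these works, bids supply a second copy of the same experiment. The survey by Bibinger (2024b, Section 5) argues for keeping the sides apart, since this tolerates an unknown gap between the boundaries and a joint model is more complicated. We ask *how much information the separation costs*. For a continuous price, the rate is unaffected. With many small jumps, it changes.

The reason is elementary. A bid that exceeds an earlier ask proves that the price has risen by at least their difference. Asks alone are upper bounds and never prove any movement. Consider a jump of size $\delta\ll n^{-1/3}$. With probability of order $(n\delta^3)^2$, there are an ask just before it and a bid just after it, both within $\delta$ of the price and within time $\delta^2$ of the jump. Among $N$ jumps, some are therefore visible once $Nn^2\delta^6$ is large. Jump activity $r$ allows $N=\delta^{-r}$ jumps. Those that stay hidden then contribute $n^{-(4-2r)/(6-r)}$ to the quadratic variation, which is below $n^{-1/3}$ exactly if $r<6/5$.

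Theorem 1 confirms this calculation, including the logarithmic factor. The table lists the resulting exponents of $1/n$ for integrated volatility.

| Jump activity $r$ | $1$ | $6/5$ | $3/2$ |
|---|---|---|---|
| One side (at most) | $1/3$ | $2/7$ | $1/5$ |
| Both sides | $1/3$ | $1/3$ | $2/9$ |
| No noise | $1/2$ | $2/5$ | $1/4$ |

The last row is due to Jacod and Reiß (2014), from whom we take the idea of hiding volatility in small jumps. There, the jump-free rate is lost beyond $r=1$. Liu (2026) shows that their logarithmic factor depends on the time regularity of the jump compensator. Jacod and Todorov (2014) pass the barrier $r=1$ by assuming stable-like small jumps. We need no such shape assumption.

Section 2 introduces the crossing counts, and Section 3 applies them to volatility. Section 4 constructs a jump test and states its optimality in Theorem 2. The proofs of the lower bounds follow the outlook.

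## 2 Elements of the two-sided boundary model

The efficient log-price is
$$X_t=X_0+\int_0^t\mu_u\,du+\int_0^t\sigma_u\,dW_u+J_t,\qquad t\in[0,1],$$
where $J$ is a purely discontinuous martingale with jump compensator $F_t(dx)\,dt$. We observe asks and bids
$$A_i=X_{i/n}+\epsilon_i,\qquad B_i=X_{i/n}-\epsilon_i',\qquad 0\le i\le n.$$

**Assumption 1.** The variables $\epsilon_i,\epsilon_i'$ are i.i.d. and independent of $X$. Their unknown density $f$ is supported on $[0,\infty)$ and twice continuously differentiable there, with $f,f',f''$ bounded and integrable, and $\eta=f(0)>0$.

Put $\beta_t(w)=F_t((w,\infty))-F_t((-\infty,-w))$. For $0\le r<2$, let $\mathcal S(r,\Gamma)$ be the class of prices with
$$|\mu_t|+\sigma_t^2+\int(|x|^r\vee x^2)F_t(dx)\le\Gamma,\qquad \Big\|\int_{\sqrt{t-u}}^\infty|\beta_t(w)-\beta_u(w)|\,dw\Big\|_{L^2}\le2\Gamma\tag{1}$$
for all $u<t$. The second condition limits how fast the asymmetry of the jumps changes. It is automatic for Lévy jumps, for symmetric jumps and for $r\le1$. The volatility needs no regularity.

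We write $IV=\int_0^1\sigma_t^2dt$ and $L=\log n$. The symbol $\lesssim$ hides constants, and $\lesssim_L$ also hides powers of $L$. Throughout, $n$ is large.

For $i<j$ define the *overshoot*
$$D_{ij}=\max(B_j-A_i,\;B_i-A_j).$$
At most one of the two entries is positive. If one is, we call $(i,j)$ a *crossing*. Let $H(x)=2\eta^{-2}\,\mathbb P(\epsilon_0+\epsilon_0'<x)$. Differentiating $(f*f)'=\eta f+f'*f$ shows that $H$ has four bounded derivatives on $(0,\infty)$, and that $H(x)=x^2+cx^3+O(x^4)$ there for some constant $c$. For $I=(y,y']\subset(0,\infty)$,
$$\mathbb P(D_{ij}\in I\mid X)=\frac{\eta^2}2\,g_I(X_{j/n}-X_{i/n}),\qquad g_I(x)=H(|x|-y)-H(|x|-y').\tag{2}$$
Counting crossings therefore resembles summing squared returns. Set
$$S(k,I)=\frac4{k(k+1)}\sum_{0<j-i\le k}\mathbf 1\{D_{ij}\in I\}.$$

The spreads $A_i-B_i$ determine $\eta$. With their empirical distribution function $\hat G$ and $y=n^{-1/6}$, the expansion of $H$ and the binomial variance give
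$$\hat\eta^2:=\frac{8\hat G(y)-\hat G(2y)}{2y^2}=\eta^2+O_{\mathbb P}(n^{-1/3}).\tag{3}$$

**Lemma 1.** *Let $1<r<2$, $0<y\le1$ and $s=k/n\le y^2/(32\Gamma L)$. Take either $I=(0,y]$ and $\iota=1$, or $I=(y,2y]$ and $\iota=0$. Uniformly over $\mathcal S(r,\Gamma)$,*
$$\mathbb E\Big|\frac{S(k,I)}{\eta^2}-\iota\, IV-\sum_{t\le1}g_I(\Delta X_t)\Big|\lesssim\sqrt s+sy^{-r}+\frac{\iota+y^{1-r/2}}k+\Big(\frac{y^{3-r}}k\Big)^{1/2}.$$

*Proof.* Write $g=g_I$ and $\gamma(x)=g(x)-\iota x^2$. Then $|g''|\lesssim1$ and $|g'(x)|\lesssim|x|\wedge y$. Moreover, $\gamma''$ is Lipschitz on $(-y,y)$, uniformly in $y$, with $\gamma''(0)=0$.

Let $Z$ be an increment of $X$ over a time at most $s$. Then $\mathbb EZ^2\lesssim s$. Its compensated jumps of size at most $y$ have second moment $O(sy^{2-r})$, and the larger ones have first absolute moment $O(sy^{1-r})$. With the exponential and moment inequalities for the continuous martingale part, this gives
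$$\mathbb P(|Z|\ge y)\lesssim sy^{-r}+n^{-1},\qquad\mathbb E\big[|Z|(|Z|\wedge y)^2\big]\lesssim s^{3/2}+sy^{3-r}.\tag{4}$$

*Conditional mean.* By (2), $V=\eta^{-2}\mathbb E[S(k,I)\mid X]$ is an average of $k(k+1)/2$ sums $\sum g(X_v-X_u)$. Each runs over the intervals $(u,v]$ of an equidistant grid of mesh at most $s$. The uncovered ends of $[0,1]$ cost $O(s)$. With $Z_t=X_t-X_u$, Itô's formula reads
$$g(Z_v)-\iota\int_u^v\sigma_t^2dt-\sum_t g(\Delta X_t)=\int_u^v g'(Z_{t-})\,dX_t+\frac12\int_u^v\gamma''(Z_t)\sigma_t^2dt+\sum_t U(Z_{t-},\Delta X_t),$$
where $U(x,z)=g(x+z)-g(x)-g(z)-zg'(x)$ satisfies $|U|\lesssim|z|(|x|\wedge|z|\wedge y)$. After summing over the grid, the first term on the right and the compensated third term are $O(\sqrt s)$ in $L^1$. The second is $O(\sqrt s+sy^{-r})$ by (4).

It remains to bound the compensator of the third term. Replacing $g$ by $\gamma$ leaves $U$ unchanged. Hence $|U(x,z)-x\gamma'(z)|$ is at most a constant times

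- $|x|z^2$, if $|x|,|z|\le y/2$;
- $x^2(1+|z|)$, if $|x|\le y/2<|z|$;
- $(z^2\wedge y|z|)+|x|(z^2+|z|\mathbf 1\{|z|>y\})$, if $|x|>y/2$.

Integration yields
$$\int U(x,z)F_t(dz)=xm_t+O(|x|+x^2y^{-r}),\qquad m_t=\int_0^\infty\gamma''(w)\beta_t(w)\,dw.$$
By (1), $|m_t|\lesssim y^{1-r}$ and $\|m_t-m_u\|_{L^2}\lesssim1$. Replacing $m_t$ by $m_u$ thus costs $O(\sqrt s)$. The terms $m_u\int_u^vZ_t\,dt$ have conditional means $O(y^{1-r}(v-u)^2)$ and second moments $O(y^{2-2r}(v-u)^3)$, so their sum is $O(sy^{1-r})$ in $L^1$. Altogether, $V$ is within $O(\sqrt s+sy^{-r})$ of the target in $L^1$. In particular, $\mathbb EV\lesssim\iota+y^{2-r}$.

*Conditional variance.* Given $X$, two events $\{B_j-A_i\in I\}$ are independent unless they share a noise variable. If they do, and their price increments are $x$ and $x'$, their joint probability is $O(g(x)(|x'|\wedge y))$. For $\iota=0$ this gives
$$\mathbb E\operatorname{Var}(S\mid X)\lesssim k^{-2}(1+ky)\,y^{2-r}.$$
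For $\iota=1$, use $g(x)(|x'|\wedge y)\lesssim|x|(|x|\wedge y)^2+|x'|(|x'|\wedge y)^2$. There are $O(nk^2)$ dependent pairs, so (4) gives
$$\mathbb E\operatorname{Var}(S\mid X)\lesssim k^{-2}+(\sqrt s+y^{3-r})/k.$$
Taking square roots finishes the proof. ∎

## 3 Volatility estimation based on crossing quotes

Crossings with lags up to $n^{1/3}$ measure the quadratic variation. Those with a large overshoot and a very short lag come from jumps, and they tell us how much to subtract. Put $\bar r=r\vee6/5$ and
$$y_0=(L/n)^{2/(6-\bar r)},\qquad k_0=\Big\lfloor\frac{ny_0^2}{32\Gamma L}\Big\rfloor,\qquad y_j=2^jy_0,\qquad k_j=2^jk_0.$$
Let $q$ be the first index with $k_q\ge n^{1/3}$, and define
$$\widehat{IV}=\hat\eta^{-2}\Big(S(k_q,(0,y_q])-\sum_{j=0}^{q-1}S(k_j,(y_j,y_{j+1}])\Big).$$

**Theorem 1.** *Let $0\le r<2$ and $\varrho_n=n^{-1/3}\vee(\log n/n)^{(4-2r)/(6-r)}$.*

*(i) Under Assumption 1, $\widehat{IV}-IV=O_{\mathbb P}(\varrho_n)$, uniformly over $\mathcal S(r,\Gamma)$.*

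*(ii) For exponential noise, there is $c>0$ such that*
$$\liminf_{n\to\infty}\inf_{\hat V}\sup_{\mathcal S(r,\Gamma)}\mathbb P(|\hat V-IV|\ge c\varrho_n)>0,$$
*where $\hat V$ ranges over all estimators based on both sides.*

*(iii) For exponential noise, $1<r<2$ and every $\vartheta>0$,*
$$\liminf_{n\to\infty}\inf_{\hat V}\sup_{\mathcal S(r,\Gamma)}\mathbb P\big(|\hat V-IV|\ge n^{-\frac{2-r}{4-r}-\vartheta}\big)\ge\frac12$$
*if $\hat V$ uses only the asks, only the bids, or only the mid quotes $(A_i+B_i)/2$.*

For $1<r<2$ we have $\frac{2-r}{4-r}<\frac13\wedge\frac{4-2r}{6-r}$. The gain from using both sides is therefore polynomial on this whole range. Parts (ii) and (iii) already hold for Lévy processes and are proved in Section 6.

*Proof of (i).* The classes increase with $r$, so assume $r>1$. Lemma 1 applies to each count in $\widehat{IV}$. The functions $g_I$ telescope to $g_{(0,y_0]}$, and
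$$\mathbb E\sum_t g_{(0,y_0]}(\Delta X_t)\lesssim y_0^{2-r}.$$
All error terms form geometric series. As $k_0\asymp y_0^{\bar r/2-1}$, their total is at most a constant times
$$n^{-1/3}+y_0^{2-(r+\bar r)/2}+(y_q^{3-\bar r}/k_q)^{1/2}.$$
The middle term equals $\varrho_n$ for $r\ge6/5$ and is $o(n^{-1/3})$ otherwise.

For the last term put $b=2/(6-\bar r)\in[5/12,1/2)$. Then $y_q=n^{b-2/3+o(1)}$, $b(2-\bar r)=2-4b$ and $\varrho_n^2=n^{-(4-8b)+o(1)}$. The square of the last term is $n^{-e+o(1)}$, where
$$e=(2/3-b)(2-\bar r)+1-b\ge\frac{2-4b}3+1-b>4-8b,$$
because $b>7/17$. We conclude with (3). ∎

## 4 How small can detectable jumps be?

We now consider constant volatility, for which an exact answer is available. Under the null hypothesis $X=\sigma'W$, with $\sigma'$ unknown in a compact neighbourhood of $\sigma$ in $(0,\infty)$. Under the alternative $X=\sigma W+J$, where $J$ is an independent compound Poisson process of rate $N$ with equally likely jumps $\pm\delta$. As in sparse mixture detection (Ingster, 1997; Donoho and Jin, 2004), we calibrate
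$$N=n^{a+o(1)},\qquad\delta=n^{-b+o(1)},\qquad\tfrac13<b<\tfrac12,\qquad0<a<2b.\tag{5}$$
Each jump is thus smaller than $n^{-1/3}$, and their total quadratic variation vanishes.

Let $\hat\sigma^2=\hat\eta^{-2}S(\lceil n^{1/3}\rceil,(0,n^{-1/4}])$. Both hypotheses lie in a class $\mathcal S(r,\Gamma)$ with $r<2$, so by Lemma 1 this estimator converges at a polynomial rate. Our statistic is
$$T_n=\max_{0<j-i\le n^{1/3}}\Big(\frac{n\,(D_{ij})_+^2}{2\hat\sigma^2(j-i)}-2\log(j-i)\Big).$$
Like the Rényi statistic of Bibinger (2024b), it needs no centring sequence and has an infinite product as its limit law.

**Proposition 4.1.** *Let $X=\sigma W$, and put $\Psi(z)=\mathbb E(Z-z)_+^2$ for a standard normal $Z$. For $x>0$,*
$$\mathbb P(T_n\le x)\to\prod_{l=1}^\infty\exp\Big(-\eta^2\sigma^2\,l\,\Psi\big(\sqrt{2x+4\log l}\big)\Big).$$

*Proof.* First use $\sigma$ in place of $\hat\sigma$, and write $z_l=\sqrt{2x+4\log l}$. By (2), the expected number of exceedances at lag $l$ tends to $\eta^2\sigma^2l\,\Psi(z_l)$. Uniformly in $n$, it is
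$$O(l\,\Psi(z_l))=O(e^{-x}l^{-1}z_l^{-3}).\tag{6}$$
This is summable in $l$, so it suffices to treat finitely many lags.

Each exceedance then has probability $O(1/n)$ and is independent of all others outside a neighbourhood of bounded size. Two distinct exceedances require at least three noise variables to be smaller than a price increment, which has probability $O(n^{-3/2})$. The error of the Poisson approximation is bounded by the sum, over neighbours, of the joint probabilities and the products of probabilities (Arratia, Goldstein and Gordon, 1989, Theorem 1). It is thus $O(n^{-1/2})$. Finally, inserting $\hat\sigma$ changes $T_n$ by $o_{\mathbb P}(1)$. ∎

The power is governed by
$$\kappa_n=\frac{\eta^2Nn^2\delta^6}{960\,\sigma^4\log^2(n\delta^2)}.$$
We assume $\kappa_n\to\kappa\in[0,\infty]$ and write $M=(n\delta^2)^2$. For $c>0$, call an upward jump *$c$-visible* if it lies in an interval $(i/n,j/n]$ with
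$$(\delta-\epsilon_i-\epsilon_j')_+^2>2c\sigma^2\,\frac{j-i}n\,\log M.\tag{7}$$
For downward jumps, exchange $\epsilon$ and $\epsilon'$.

**Lemma 2.** *Given the noise, the number of $c$-visible jumps is Poisson with mean $c^{-2}\kappa_n(1+o_{\mathbb P}(1))$.*

*Proof.* Condition (7) forces $j-i\le l_*=n\delta^2/(2c\sigma^2\log M)$, and $l_*\to\infty$. Let $\Sigma$ be the sum of the lengths of the intervals satisfying (7). Then
$$\mathbb E\Sigma\sim\sum_{l\le l_*}l\,\frac{\eta^2\delta^2}2\big(1-\sqrt{l/l_*}\big)^2\sim\frac{\eta^2\delta^2l_*^2}{60}=\frac{\kappa_n}{c^2N}.$$
For one such interval to overlap another, one of $O(l_*)$ further noise variables must be below $\delta$. This has probability $O(l_*\delta)\to0$. The length of their union is therefore $\Sigma-o_{\mathbb P}(\mathbb E\Sigma)$. Likewise,
$$\operatorname{Var}\Sigma\lesssim(l_*/n)(1+l_*\delta)\,\mathbb E\Sigma=o((\mathbb E\Sigma)^2).$$
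The claim follows since the jumps are independent of the noise. ∎

The *risk* of a test is its maximal type I error plus its type II error.

**Theorem 2.** *Assume (5).*

*(i) Under Assumption 1, the test that rejects when $T_n>\sqrt{\log n}$ has size tending to zero and asymptotic power at least $1-e^{-\kappa}$.*

*(ii) For exponential noise, the minimal risk of tests based on both sides tends to $e^{-\kappa}$.*

*(iii) For exponential noise, the minimal risk of tests based on one side tends to $0$ if $b<(1+a)/4$, and to $1$ if $b>(1+a)/4$. The latter also holds for mid quotes.*

The two-sided boundary is thus $b=(2+a)/6$. For every $a\in(0,1)$, the range
$$\frac13\vee\frac{1+a}4<b<\frac{2+a}6$$
is non-empty. In it, asks alone are asymptotically powerless, and so are bids alone, yet together they detect the jumps with probability tending to one. Rejecting whenever one of two separate tests rejects has asymptotic power at most the sum of their levels. The crossing test needs no knowledge of $N$, $\delta$, $\sigma$ or $f$.

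*Proof of the upper bounds.* The size tends to zero by (6), which is uniform in $\sigma'$.

For the power, fix $c>1$. Discard a $c$-visible jump if, on some interval that makes it visible, the rest of the price increment exceeds $L^{1/4}\sqrt{(j-i)/n}$ in absolute value. By Mecke's formula and Chebyshev's inequality, the expected number discarded is $O(\kappa_nL^{-1/2})$. By Lemma 2, some jump remains with probability tending to $1-e^{-\kappa/c^2}$, also when $\kappa=\infty$. For its pair $(i,j)$,
$$\frac{n(D_{ij})_+^2}{2\hat\sigma^2(j-i)}\ge(c-o_{\mathbb P}(1))\log M,\qquad2\log(j-i)\le\log M.$$
Since $\log M\asymp L$, the test rejects. Letting $c\downarrow1$ proves (i).

For one side, let $m_l$ be the minimal ask in the $l$th block of $k=\lfloor n^{1/3}\rfloor$ observations, and put $s=k/n$. In distribution, $m_{l+2}-m_l$ equals $m_{l+1}-m_l$ plus an independent increment of $X$ over time $s$. After division by $\sqrt s$, their fourth cumulants differ by $N\delta^4/s$ under the alternative and agree under the null. The rescaled differences are finitely dependent and have bounded eighth moments. Their empirical cumulants therefore have errors $O_{\mathbb P}(\sqrt s)$. Rejecting when the empirical difference exceeds $L\sqrt s$ is consistent if $b<(1+a)/4$. ∎

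> **Exponential quotes are rounded prices.** Let $\Pi_0,\dots,\Pi_n$ be independent Poisson processes of rate $\eta$ on $\mathbb R$, independent of $X$. By memorylessness, the distances from $X_{i/n}$ to the next points of $\Pi_i$ above and below are independent $\mathrm{Exp}(\eta)$ variables, whatever $X$ is. Ask and bid are thus the price rounded up and down to a random grid. The grid itself carries no information, so we may reveal it in a lower bound. This is an instance of coarsening at random (Heitjan and Rubin, 1991).

## 5 Outlook

The two boundaries coincide in our model, which covers a known gap between them. The lower bounds remain valid for an unknown gap, but we have not proved upper bounds in that case. The lower bounds concern exponential noise, and $\widehat{IV}$ uses upper bounds for $r$ and $\Gamma$. We do not claim that the one-sided exponent in Theorem 1(iii) is attained, so the true cost of separating the sides may be larger.

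Bibinger, Grüber and Jirak (2026) report noise tail indices below one for many stocks. Quotes near the boundary are then more frequent. It would be worthwhile to extend the crossing statistics to that setting.

## 6 Proof of the lower bounds

The noise is exponential throughout. Let $Q$ be the alternative of Section 4, with $X_0=0$. Let $P$ be the model $X=\tilde\sigma W$ with $\tilde\sigma^2=\sigma^2+N\delta^2$. Both processes are continued to time $2$.

**Proposition 6.1.** *Assume (5), and let $\phi_n$ be tests.*

*(i) If $\kappa<\infty$, then $\liminf\,[P(\phi_n=1)+Q(\phi_n=0)]\ge e^{-\kappa}$.*

*(ii) If $b>(1+a)/4$ and $\phi_n$ uses only asks, the limit inferior is at least $1$.*

In (i) we have $b\ge(2+a)/6>(1+a)/4$. In both cases, therefore, $n^2N^2\delta^8$ tends to zero at a polynomial rate.

Write $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$. We use a standard fact about Hellinger processes (cf. Jacod and Shiryaev, 2003, Chapter V).

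**Lemma 3.** *For each $n$, let two laws $P,Q'$ of a finite sequence have transition kernels $P_k,Q_k'$. If $\sum_kh^2(P_k,Q_k')\to0$ in $P$-probability, their total variation distance tends to zero.*

*Proof.* Stop before the predictable sum exceeds $\vartheta$. By backward induction, the stopped laws have Hellinger affinity at least $1-\vartheta$. The distance is thus at most $\sqrt{2\vartheta}$ plus the $P$-probability of stopping early. ∎

*Proof of Proposition 6.1.* We replace the quotes by exact observations of $X$ at adaptively chosen times, together with a few additional reports. The times are chosen so that very short gaps are rare.

**Step 1: the design.** Use the grids $\Pi_i$.

In case (i), the *design* consists of the points $(i/n,z)$ with $z\in\Pi_i$. The *report* of a point says whether it lies above the price.

In case (ii), we blur each $y\in\Pi_i$ to $z=y+\delta\zeta$, with independent standard logistic variables $\zeta$. The design consists of the blurred points. The report is $y$ if $y>X_{i/n}$, and "censored" otherwise. Given the design, the $\zeta$ are still i.i.d. logistic, by translation invariance of Lebesgue measure.

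In both cases, the design consists of independent rate $\eta$ Poisson processes, independent of $X$. Design and reports determine the observed quotes. Put $R=L^2$ and $\rho_*=n^{-1/3}/R$, and use the metric
$$d((t,x),(t',x'))=|t-t'|^{1/2}\vee\frac{|x-x'|}R.$$
Fix an integer $K$ with $(K+1)(3b-1)>1$. Let $\Omega_n$ be the event on which:

1. $|X_t-X_u|\le\frac R2(\delta\vee|t-u|^{1/2})$ for all $t,u$.
2. Each design point at vertical distance more than $R\delta/2$ from the price lies on the same side of it as its unblurred version.
3. No box $[t,t+R\delta^2]\times[X_t-R^2\delta,X_t+R^2\delta]$ contains more than $K$ design points.
4. No design point is within distance $\rho_*$ of $(0,0)$.

Its probability tends to one under $P$ and $Q$. Property 1 follows from Bernstein's maximal inequality on dyadic intervals. Properties 2 and 4 follow from first moments. For property 3, use property 1 and enlarged boxes along a time grid of mesh $\delta^2$. There are at most $n$ of them, each with a Poisson count of mean $\lesssim_Ln\delta^3$.

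**Step 2: exploring the path.** Let $\rho(t,x)$ be the distance to the second nearest design point, capped at $\rho_*$. Put $\bar\rho=\rho\vee20\delta$. Both functions are $1$-Lipschitz. Starting at time $0$, we move from $(t,x)$, where $x=X_t$, to a time $t'$ and observe $X_{t'}$. We stop when time $1$ is reached or passed. The *cell* $(t,t']$ is of one of two kinds.

*Regular cell, $\rho\ge20\delta$.* Let $s=\rho^2/100$. The open ball of radius $\rho$ around $(t,x)$ contains at most one design point. If there is one and its time is in $[t+s/4,t+2s]$, let $t'$ be that time. Otherwise let $t'=t+s$. We observe only $X_{t'}$.

*Cluster cell, $\rho<20\delta$.* Consider the design points in the box of property 3. If there are more than $K$, stop. Otherwise take the first $m\in\{1,\dots,K+1\}$ for which none has its time in $(t+4^m\delta^2/2,\,t+2\cdot4^m\delta^2)$. Such an $m$ exists because these windows are disjoint. Let $t'=t+4^m\delta^2$. Points of the box with times in $[t+\delta^2,t']$ are *active*, and we also observe their reports.

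Every cell has length at least $\bar\rho^2/400\ge\delta^2$. A cluster cell has length $O(\delta^2)$ and at most $K$ active points, each at time distance at least $\delta^2$ from both ends.

On $\Omega_n$, the following holds at the start of every cell:
$$\text{no design point within distance }\bar\rho/2\text{ has its time in }(t,\,t+\bar\rho^2/400).\tag{8}$$
Initially this is property 4.

A regular step moves by at most $\rho/7$ in the metric $d$. The new ball in (8) thus lies in the old ball of radius $5\rho/7$, and contains at most the one point considered there. If we stepped to its time, (8) holds. Otherwise its time is outside $[t+s/4,t+2s]$, which contains the new time window in (8).

After a cluster step, the new $\bar\rho$ is at most $(20+2^m)\delta$. The region in (8) then lies in the empty window of the box. This proves (8).

Now consider an inactive point whose time is strictly inside a cell, still on $\Omega_n$. In a regular cell, (8) and the choice of $t'$ give $|z-x|\ge R\rho/2$. In a cluster cell, either $|z-x|>R^2\delta$, or its time is below $t+\delta^2$ and $|z-x|\ge10R\delta$. In each case, properties 1 and 2 show that the sign of $z-x$ determines its side of the price. For points at cell endpoints, the price is known.

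All unobserved reports can therefore be simulated, with fresh logistic variables in case (ii), and coupled to the true ones on $\Omega_n$. It suffices to consider randomized tests based on the design and the exploration. Given the design and the past, the next cell and its active points are fixed, while the future increments of $X$ are independent of the past. Let $P_k$ and $Q_k$ be the conditional laws of the increment and the active reports in cell $k$.

**Step 3: counting cells.** For $u=2^j\cdot20\delta\le\rho_*$, let $\nu(u)$ be the number of cells with $\bar\rho\in[u,2u)$. Under both hypotheses,
$$\mathbb E[\nu(u);\Omega_n]\lesssim_Ln^2u^4.\tag{9}$$
To see this, divide time into intervals of length $u^2$. At most $401$ such cells start in each, which proves (9) if $2u>\rho_*$.

If $2u\le\rho_*$, a start in $[v,v+u^2)$ implies that two design points lie within distance $3u$ of $(v,X_v)$. The design is independent of $X$ and $nu^2\ge1$, so this has probability $O((nRu^3)^2)$. Summing over the intervals gives (9). In particular, with probability tending to one there are $\lesssim_LM$ cluster cells.

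**Step 4: regular cells.** Let $\ell\ge\delta^2$ be the length, and put $w=\delta/(\tilde\sigma\sqrt\ell)\le1/\sigma$. Under $Q$, the standardized increment has moment generating function $\exp(z^2/2+\psi(z))$, where
$$\psi(z)=N\ell\,\big(\cosh(wz)-1-w^2z^2/2\big),\qquad|\psi(z)|\le N\ell\,e^{w|\Re z|}\big(|wz|^2\wedge|wz|^4\big).$$
Inversion along the line $\Re z=x$ shows that its density at $x$, divided by the standard normal density, is $\mathbb E\,e^{\psi(x+iZ)}$ with $Z$ standard normal.

Let $|x|\le L^{2/3}$. Since $N\delta^2$ is polynomially small, the quadratic bound gives $|\psi(x+iZ)|\le1+Z^2/4$. The quartic bound and $|e^\psi-1|\le|\psi|e^{|\psi|}$ then show that the density ratio differs from one by at most $n^{o(1)}N\delta^4/\ell$. By Chernoff's bound, both laws give mass $O(\exp(-L^{4/3}/2))$ to $|x|>L^{2/3}$. Hence
$$h^2(P_k,Q_k)\le n^{o(1)}N^2\delta^8\ell^{-2}.$$
As $\ell\asymp\rho^2$, (9) shows that the sum over regular cells is $O_{\mathbb P}(n^{2+o(1)}N^2\delta^8)=o_{\mathbb P}(1)$.

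**Step 5: cluster cells for one side.** Put $p=N\delta^2$. In either case, let $Q^0$ and $Q^1$ be the laws of the cell's observation under $Q$, given no jump and given exactly one jump. Exactly one jump has probability $O(p)$, and several have probability $O(p^2)$. Also $h^2(P_k,Q^0)\lesssim p^2$, since both laws arise from at most $K+1$ Gaussian increments with variance ratio $1+O(p)$. Therefore
$$h^2(P_k,Q_k)\lesssim p^2\int\Big(\frac{dQ^1}{dQ^0}\Big)^2dQ^0.\tag{10}$$

In case (ii), replace the jump $\pm\delta$ by a piecewise linear drift $\theta$ with $\theta(t)=0$, $\theta=-\delta$ on $[t+\delta^2,t'-\delta^2]$, and $\theta(t')=\pm\delta$. This preserves the endpoint and lowers the price at each active time by an amount in $[0,2\delta]$.

Lowering the price cannot reduce the density of an uncensored report. It multiplies the probability of censoring by at least $e^{-2}$, because the logarithm of the logistic distribution function is $1$-Lipschitz. Thus $Q^1$ is at most $e^{2K}$ times the mixture of the two laws with drift. Since $\int\theta'^2\le5$, the Cameron–Martin formula bounds the integral in (10) by $e^{4K+5/\sigma^2}$.

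With probability tending to one, the cluster cells contribute $\lesssim_LMp^2=n^2N^2\delta^8$ in total. Lemma 3 proves (ii).

**Step 6: cluster cells for both sides.** Lowering the price could now contradict a bid, so we truncate the second moment instead. Let $q^0,q^1$ be the densities of $Q^0,Q^1$ with respect to counting measure for the reports and Lebesgue measure for the increment. Then $q^1\lesssim1/\delta$.

Fix $\vartheta\in(0,1/2)$. Call a cluster cell *exposed* if it contains exactly one jump and its observation satisfies $q^0<M^{\vartheta-1}/\delta$. Form $Q_k'$ by removing the exposed part of $Q_k$ and redistributing its mass according to $Q^0$. For regular cells, let $Q'_k=Q_k$.

On the retained part, $q^1/q^0\lesssim M^{1-\vartheta}$. As in (10), $h^2(P_k,Q_k')\lesssim p^2M^{1-\vartheta}$. Since $\kappa<\infty$ implies $Mp\lesssim L^2$, the cluster cells contribute $\lesssim_LM^{-\vartheta}$ with probability tending to one. By Lemma 3, the law $Q'$ with kernels $Q_k'$ is at total variation distance $o(1)$ from $P$.

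Let $E$ be the event that no cell is exposed. By construction, $Q(\phi_n=1,E)\le Q'(\phi_n=1)$. Hence
$$P(\phi_n=1)+Q(\phi_n=0)\ge Q(E)-o(1).\tag{11}$$

**Step 7: exposed cells contain visible jumps.** Put $\omega=e^{\sqrt L}$. We work on $\Omega_n$ and exclude three further events.

The first two concern boxes of half-width $R\delta^2$ and half-height $2R^2\delta$ around the jumps. The expected number of such boxes with at least three design points is $\lesssim_LN(n\delta^3)^3\lesssim_Ln\delta^3$. The expected number containing two points less than $\delta^2/\omega$ apart in time is
$$\lesssim_LN(n\delta^3)^2\big(\omega^{-1}+(n\delta^2)^{-1}\big).$$
Both tend to zero.

For the third event, split each cluster cell at its active times. Given the past, the cell contains both a jump and a standardized Brownian increment exceeding $L^{1/4}$ in absolute value with probability $O(pe^{-\sqrt L/2})$. By Step 3 and $Mp\lesssim L^2$, with probability tending to one this happens in no cell.

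Outside these events, take a cluster cell with exactly one jump, say upward. It has $m\le2$ active points. Let $u_0<\dots<u_{m+1}$ be its endpoints and active times. Consecutive times are at least $\delta^2/\omega$ apart. For $\xi\in\mathbb R^m$, set $\xi_0=X_{u_0}$, $\xi_{m+1}=X_{u_{m+1}}$ and
$$\mathcal E(\xi)=\Big(\sum_{j=1}^{m+1}\frac{(\xi_j-\xi_{j-1})^2}{\sigma^2(u_j-u_{j-1})}\Big)^{1/2}.$$
The value $q^0$ is the integral of the Brownian density over the orthant of vectors $\xi$ that agree with the reports. Any $\xi$ in the closed orthant is the corner of a cube of side $\delta/\sqrt\omega$ contained in it. On that cube, $\mathcal E$ varies by $O(1)$. Thus
$$q^0\gtrsim(\delta\omega)^{-1}\exp\big(-\tfrac12(\mathcal E(\xi)+O(1))^2\big).\tag{12}$$

If the jump lies in the first or last gap, take for $\xi$ the true prices. That gap has length at least $\delta^2$, so $\mathcal E(\xi)=O(L^{1/4})$, and the cell is not exposed.

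Otherwise $m=2$, and the jump lies in $(u_1,u_2]=(i/n,j/n]$. Raise the true price at $u_1$ by at most $\epsilon_i$ and lower that at $u_2$ by at most $\epsilon_j'$, with total change $\delta\wedge(\epsilon_i+\epsilon_j')$. No grid point is passed, so the resulting $\xi$ lies in the closed orthant. It satisfies
$$\mathcal E(\xi)\le\frac{(\delta-\epsilon_i-\epsilon_j')_+}{\sigma\sqrt{(j-i)/n}}+O(L^{1/4}).$$
If the jump is not $(1-2\vartheta)$-visible, (12) gives $q^0\ge M^{2\vartheta-1-o(1)}/\delta$. Again, the cell is not exposed.

Lemma 2 now yields $\liminf Q(E)\ge\exp(-\kappa/(1-2\vartheta)^2)$. Insert this in (11) and let $\vartheta\downarrow0$. ∎

*End of the proof of Theorem 2.* Since $\tilde\sigma\to\sigma$, the law $P$ belongs to the null hypothesis, and Proposition 6.1 applies. Bids follow from asks by reflection. Mid quotes can be generated from asks with $\mathrm{Exp}(2\eta)$ noise by subtracting independent $\mathrm{Exp}(2\eta)$ variables. ∎

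*Proof of Theorem 1(ii) and (iii).* Take $\sigma^2=\Gamma/4$ and $N=\Gamma\delta^{-r}/4$. Then $P$ and $Q$ lie in $\mathcal S(r,\Gamma)$, and their integrated volatilities differ by $\Gamma\delta^{2-r}/4$. Any estimator yields a test by choosing the nearer of the two values.

For (iii), choose $\delta=n^{-b}$ with $b$ slightly above $1/(4-r)$. Then (5) holds with $a=rb$, and $b>(1+a)/4$. Proposition 6.1(ii) and the reductions just given prove the claim.

For (ii) with $r\ge6/5$, choose $\delta=(L/n)^{2/(6-r)}$. Then $\kappa_n$ has a finite limit and $\delta^{2-r}=\varrho_n$, so Proposition 6.1(i) applies.

It remains to show that $n^{-1/3}$ is a lower bound for $X=\sqrt v\,W$ when both sides are observed. We adapt the splitting of the noise used by Bibinger, Jirak and Reiß (2016, Section 4) for one side. Let $y=n^{-1/3}$. Take a smooth non-decreasing $\chi$ on $[0,\infty)$ with $\chi(x)=x^4$ near $0$ and $\chi=1$ on $[1,\infty)$. Write $f=(1-\pi)f_1+\pi f_2$, where $(1-\pi)f_1(x)=f(x)\chi(x/y)$ and $f_1,f_2$ are densities. Then
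$$\pi\asymp y,\qquad\int\frac{f_1'^2}{f_1}\lesssim y^{-1},\qquad\int\frac{f_1''^2}{f_1}\lesssim y^{-3}.$$

Reveal the indices at which either noise variable is drawn from $f_2$, and reveal $X$ there and at times $0$ and $1$. Given these indices, the experiment splits into independent Gaussian increments and noisy Brownian bridges.

Consider a gap with $m$ interior indices, after subtracting the linear interpolation of its endpoints. Its density is the Gaussian average of
$$\Phi(x)=\prod_if_1(A_i-x_i)f_1(x_i-B_i).$$
By the heat equation, the score for $v$ is the conditional expectation of $\frac12\sum_{i,j}c_{ij}\,\partial_i\partial_j\Phi/\Phi$, where $c_{ij}\le m/n$ are the covariances of the standard bridge. Terms with different sets $\{i,j\}$ are orthogonal. The second moment of $\partial_i\partial_j\Phi/\Phi$ is $O(y^{-2})$ for $i\ne j$ and $O(y^{-3})$ for $i=j$. Including the Gaussian increment, the Fisher information of the gap is thus at most a constant times
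$$1+(m/n)^2(m^2y^{-2}+my^{-3})\lesssim1+(my)^4.$$
The gap lengths are geometric with mean of order $1/y$, so the total information is $O(ny)=O(n^{2/3})$. The Hellinger distance between $v=\Gamma/2$ and $v+2cn^{-1/3}$ is then $O(c)$. Taking $c$ small completes the proof. ∎
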